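\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}

\title{Optimal seeding of reversible threshold cascades\\ in random networks of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
In the Linear Threshold Model, an agent keeps an action only as long as enough of her neighbors do. We determine how many initial adopters are needed to trigger a global cascade when they are chosen with full knowledge of the network. We consider regular configuration models and binomial random networks with $n$ agents, a fixed common threshold $r\ge2$, degree $k\to\infty$ with $k\le n^{1/5}$, and a fixed fraction $\alpha$ of mutual links. The size of the smallest seed is asymptotic to a constant times $n/(k^{r/(r-1)}\log k)$, and a randomized polynomial-time algorithm attains it within any factor $1+\eps$. For directed networks ($\alpha=0$), the constant is given by the least action that drives the mean-field recursion from zero to its unstable fixed point. For all $\alpha\in(0,1]$, undirected networks included, it takes a single explicit value, which is strictly smaller. Thus the optimum is discontinuous at $\alpha=0$. For $r=2$, any fixed positive fraction of mutual links divides it by more than three. The lower bounds hold simultaneously for all seeds and all time horizons.
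\end{abstract}

\section{Introduction}\label{sec:intro}
Many behaviors that spread in social and economic networks last only while they are reinforced. Users leave a platform once their contacts have left, and a convention is dropped when too few partners follow it. A one-time campaign for such a behavior must therefore start a self-sustaining cascade from initial adopters who are free to give up.

The standard description of this mechanism is the Linear Threshold Model (LTM) \cite{Gra,Mor}. For a set $A$ of agents, let $F(A)$ be the set of agents who observe at least $r$ members of $A$. Starting from a \emph{seed} $A_0$, the set of adopters evolves as
\begin{equation}\label{LTM}A_{t+1}=F(A_t)\,.\end{equation}
In the Progressive LTM (PLTM), or bootstrap percolation, adoption is permanent and $A_{t+1}=A_t\cup F(A_t)$.

Como, Rossi, and Fagnani \cite{CRF} proved that on directed configuration models the LTM follows a scalar recursion. For degree $k$ and threshold $r$ it reads $x(t+1)=\mathbb P(\mathrm{Bin}(k,x(t))\ge r)$. For $r\ge2$ and large $k$, its unstable fixed point corresponds to about
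\begin{equation}\label{N}N=n\,(r!/k^r)^{1/(r-1)}\end{equation}
adopters out of $n$. Their theorem concerns seeds that are independent of the wiring and horizons at most logarithmic in $n$, and it does not cover the LTM on undirected networks. The interventions later derived from the recursion \cite{CMCF} also use the network statistics alone. This leaves open what the best seed is when the network is known, a problem that is computationally hard on general networks \cite{KKT,Chen,SZH}.

We solve this problem to first order for fixed $r\ge2$ and $k\to\infty$, $k\le n^{1/5}$, on regular configuration models and binomial networks in which a fixed fraction $\alpha$ of the links of an agent are mutual. With high probability, the smallest seed that triggers a global cascade has size
\begin{equation}\label{main}
(\gamma_{r,\alpha}+o(1))\,\frac{N}{\log(n/N)}\,,\qquad
\gamma_{r,\alpha}=\begin{cases}\Gamma_r&\text{if }\alpha=0\,,\\
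\Lambda_r:=2(r-1)^2r^{-r/(r-1)}&\text{if }0<\alpha\le1\,.\end{cases}
\end{equation}
Here $\Gamma_r$ is the least action of the rescaled recursion $u\mapsto u^r$, defined in \eqref{Gamma}, and $\Gamma_r>\Lambda_r$ for every $r$. For $r=2$ the optimum is asymptotic to $\gamma_{2,\alpha}\,n/(k^2\log k)$, with $\Gamma_2\ge\pi^2/6$ and $\Lambda_2=1/2$. The jump at $\alpha=0$ has a simple cause. A few mutual links allow one, at negligible cost, to choose initial adopters who are reactivated at every second step.

The closest earlier results concern the PLTM on the undirected binomial graph. A random seed must have size of order $N$ there \cite{JLTV}. Feige, Krivelevich, and Reichman \cite{FKR} showed that the optimum has order $N/\log k$. Angel and Kolesnik \cite{AK} improved the lower bound by a large deviation estimate, to $(\Lambda_r/2-o(1))N/\log(n/N)$ in our notation. Cavity predictions for regular graphs are given in \cite{GS}. We use two ideas from these works: growing a seed through large clusters of agents who lack one adopting neighbor \cite{FKR}, and balancing a large deviation cost against the number of seeds \cite{AK}. For the reversible dynamics \eqref{LTM}, there are bounds for general graphs \cite{Zeh}, bounds for random graphs with proportional thresholds \cite{Cha}, and sharp results for tori \cite{JZ}, where parity also produces a factor of two. To our knowledge, even the order of \eqref{main} was not known.

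Reversibility creates a difficulty on each side. In a directed network, the effects of all the initial adopters must be synchronized. In the lower bound, an agent may adopt many times, so a seed might exploit the same atypical links repeatedly, and the costs of successive steps cannot simply be added. We resolve this by considering, for each $j$, the set of agents who adopt at least $j$ times. Each such set can be explored on its own, and together they have only one seed's worth of entropy.

To summarize, the contributions are (a) lower bounds valid for every seed at every time (Propositions \ref{prop:lower-dir} and \ref{prop:lower-mut}), and (b) matching polynomial-time constructions (Propositions \ref{prop:upper-dir} and \ref{prop:upper-mut}). Section \ref{sec:model} introduces the ensembles, and Section \ref{sec:action} studies the two constants. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:upper} constructs the seeds and ends with the main result, Theorem \ref{theo:main}.

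\medskip\noindent\textbf{Notational conventions.} Logarithms are natural, and $\log^+=\max\{\log,0\}$. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$''. Implicit constants may depend on $r$, $\alpha$, and parameters declared fixed, but not on the seed or the trajectory. Inequalities are asserted for large $n$.

\section{The Linear Threshold Model and the network ensembles}\label{sec:model}
A network is a multigraph on $\mc V=\{1,\dots,n\}$ with one-way and mutual links. Node $v$ \emph{observes} $w$ if there is a one-way link from $v$ to $w$ or a mutual link between them. In the definition of $F$, observations are counted with multiplicity. The map $F$ is monotone both in the set and in the links. Throughout,
\begin{equation}\label{standing}
r\ge2\ \text{ and }\ \alpha\in[0,1]\ \text{ are fixed},\qquad k\to\infty\,,\qquad k\le n^{1/5}\,,\qquad p=k/n\,.
\end{equation}

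In the \emph{configuration model ensemble} $\mc C_{n,k,\alpha}$, each node has $\lceil\alpha k\rceil$ mutual stubs, $k-\lceil\alpha k\rceil$ out-stubs, and as many in-stubs as out-stubs. The mutual stubs are paired uniformly at random. Independently, the out-stubs are matched uniformly to the in-stubs. The cases $\alpha=0$ and $\alpha=1$ are the regular directed and undirected ensembles of \cite{CRF}. In the \emph{binomial ensemble} $\mc B_{n,k,\alpha}$, where $k$ need not be an integer, each possible one-way link is present with probability $(1-\alpha)p$ and each possible mutual link with probability $\alpha p$, all independently.

With $N$ as in \eqref{N}, put $\ell=\frac1{r-1}\log(k/r!)$ and $L=r\ell$. Then
\begin{equation}\label{scales}
\frac{n(Np)^r}{r!}=N\,,\qquad \frac1p=Ne^{\ell}\,,\qquad n=r!\,Ne^L\,,\qquad N\ge \frac n{k^2}\ge\max\{k^3,n^{3/5}\}\,.
\end{equation}
In particular $L\sim\log(n/N)$, and both $N$ and $e^\ell$ exceed every fixed power of $L$.

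Let $Y$ be the set of nodes that carry a loop or are joined to some node by more than one link, of any kind or direction. A node outside $Y$ belongs to $F(A)$ exactly when it observes $r$ distinct members of $A$. Let $e(U)$ be the number of unordered pairs of distinct nodes in $U$ that are joined by a link, and put
$$\Delta(U)=\ell\,\big(r|U|-e(U)\big)\,.$$

\begin{lemma}\label{lemma:sparse}
For every $C\ge1$ there is $C'$ such that, in either ensemble, w.h.p.\ $|Y|\le N/L^3$ and
\begin{equation}\label{sparse}
\Delta(U)\ge|U|\Big(\tfrac14\min\{\log(N/|U|),\ell\}-C'\Big)\qquad\text{whenever }1\le|U|\le CN\,.
\end{equation}
In particular, $e(U)\le r|U|+O(N/L)$ for these sets.
\end{lemma}
\begin{proof}
Since $\mathbb E|Y|=O(k^2)$, the first claim follows from Markov's inequality. Any $q=O(N)$ given pairs are all linked with probability at most $(3p)^q$. Put $a=|U|$, $y=\log(N/a)$, and $w=\frac14\min\{y,\ell\}-C'$. A set violating \eqref{sparse} spans more than $q=a(r-w/\ell)\in[a,(r+1)a]$ linked pairs. The expected number of such sets of size $a$ is at most
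$$(en/a)^a(5ap)^q=\exp\big(a[-(r-1)y+w(1+y/\ell)+O(1)]\big)\,,$$
where the $O(1)$ does not depend on $C'$. For $y\ge0$ we have $w(1+y/\ell)\le y/2-C'$, and always $y\ge-\log C$. For large $C'$ the bound is therefore at most $e^{-a}\min\{1,(a/N)^{a/2}\}$. Its sum over $a$ tends to zero.
\end{proof}

The next lemma transfers constructions from the binomial ensemble to the configuration model. It is a version of the sequential couplings in \cite{KV,DFRS}, with a few nodes discarded so that $k$ may grow arbitrarily slowly.

\begin{lemma}\label{lemma:embed}
Fix $0<\eps<1/5$. One can couple $\mc C_{n,k,\alpha}$ with $\mc B_{n,(1-5\eps)k,\alpha}$ so that, w.h.p., the binomial network becomes a subnetwork of the other after deletion of a set $Z$ of at most $N$ nodes. Given the configuration network, $Z$ and this subnetwork can be sampled in polynomial time.
\end{lemma}
\begin{proof}
Treat the two kinds of links separately. Consider a kind that is present, with degree $d=\Theta(k)$. Create its links one at a time, each from a uniformly chosen admissible pair of free stubs. Call a node \emph{bad} from the first moment when, a fraction $s\le1-\eps$ of the links having been created, it has fewer than $(1-\eps)(1-s)d$ free stubs of some type. These counts are hypergeometric and non-increasing, so it suffices to control them at $O(\eps^{-2})$ values of $s$. A given node thus becomes bad with probability $e^{-\Omega(k)}$. As $N\ge n/k^2$, w.h.p.\ the set $Z$ of nodes that become bad for either kind has $|Z|\le N$.

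While $s\le1-\eps$, each step joins a given pair of distinct nodes that are not bad with conditional probability at least $\pi$. Here $\pi=(1-\eps)^2/n^2$ for ordered pairs and one-way links, and $\pi$ is twice that for unordered pairs and mutual links. We can therefore couple the steps with independent proposals, equal to each pair with probability $\pi$ and void otherwise, so that every proposal avoiding the bad nodes is realized.

Keep an initial segment of the proposals whose length is Poisson, with mean $1-2\eps$ times the total number of links. W.h.p.\ this segment ends before $s=1-\eps$. It contains the pairs independently, each with probability $1-\exp(-(1-\eps)^2(1-2\eps)d/n)$, and thinning gives the required probability. To sample the subnetwork from the configuration network, order its links at random and declare each eligible link a proposal with probability $\pi$ divided by the conditional probability of its pair. Then truncate and thin as above.
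\end{proof}

\section{The action of the recursion}\label{sec:action}
For $a,b\ge0$, let
$$I(a\,|\,b)=\sup_{\theta\ge0}\big[\theta a-(e^\theta-1)b\big]\,.$$
This equals $a\log(a/b)-a+b$ if $a>b$, and $0$ otherwise. It is non-decreasing in $a$, non-increasing in $b$, and homogeneous of degree one. For $0<\eta<1/2$, define
\begin{equation}\label{Gamma}
\Gamma_r(\eta)=\inf\Big\{\sum_{t=0}^{T-1}I(u_{t+1}\,|\,u_t^r):\ T\ge1,\ u_t>0,\ u_0\le\eta,\ u_T\ge1-\eta\Big\}\,,\qquad
\Gamma_r=\lim_{\eta\downarrow0}\Gamma_r(\eta)\,.
\end{equation}
The limit exists by monotonicity, and $\Gamma_r(\eta)\le\Gamma_r$.

The following heuristic explains this definition. If the network were redrawn at every step, $uN$ adopters would produce an approximately Poisson number of adopters with mean $u^rN$. A seed would then keep up with a path $(u_t)$ with probability about $\exp(-N\sum_tI(u_{t+1}|u_t^r))$. There are about $e^{mL}$ seeds of size $m$, which suggests $m\approx\Gamma_rN/L$.

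Put $u_c=r^{-1/(r-1)}$, the point where $u\mapsto u^r$ has slope one. The second constant satisfies
\begin{equation}\label{Lambda}
\Lambda_r=2u_c\frac{(r-1)^2}{r}=2\int_0^{u_c}I(1\,|\,ru^{r-1})\,du\,.
\end{equation}
Its factor two comes from the following inequality.

\begin{lemma}\label{lemma:line}
Let $0<\eta<1$. Along any path of rightward and upward segments that starts at $(\eta,\eta)$ and on which $\max\{x,y\}$ reaches $1$,
$$\int\log^+(1/y)\,dx+\log^+(1/x)\,dy\ \ge\ 2-2\eta\log(e/\eta)\,.$$
\end{lemma}
\begin{proof}
By symmetry and nonnegativity, we may assume that the path ends with $y=1$. The function $\Phi(x,y)=(x+y)\log(1/y)+2y$ satisfies $\partial_x\Phi=\log(1/y)$ and $\partial_y\Phi=\log(1/y)+1-x/y\le\log(1/x)$. Hence the integral is at least $\Phi(x,1)-\Phi(\eta,\eta)$, which is the stated value.
\end{proof}

\begin{lemma}\label{lemma:constants}
We have $\Lambda_r<\Gamma_r<\infty$ for every $r\ge2$, and $\Gamma_2\ge\pi^2/6$.
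\end{lemma}
\begin{proof}
The paths $2^{-i},\dots,\frac12,1$ have bounded action, so $\Gamma_r<\infty$. For lower bounds we may assume that the path is increasing, because keeping only its successive records does not raise the action.

Take $\eta$ small. Stop the path at the first $T$ with $u_T\ge u_c$, lower $u_T$ to $u_c$, and put $x_t=u_t/u_c$. Choose $\theta=(r-1)\log(1/x_t)$ in the definition of $I$. Since $x_t-x_t^r\le(r-1)x_{t+1}\log(1/x_t)$,
$$I(u_{t+1}\,|\,u_t^r)\ge u_c\Big[(r-1)x_{t+1}\log\frac1{x_t}-\frac{x_t-x_t^r}r\Big]\ge\frac{\Lambda_r}2\,x_{t+1}\log\frac1{x_t}\,.$$
With $x_{-1}=x_0$, write
$$\Sigma:=\sum_{t<T}x_{t+1}\log\frac1{x_t}=\sum_{t<T}(x_{t+1}-x_{t-1})\log\frac1{x_t}+\sum_{t<T}x_{t-1}\log\frac1{x_t}\,.$$
By Lemma \ref{lemma:line}, the first sum on the right is at least $2-2x_0\log(e/x_0)$. Suppose that $\Sigma\le3$, and choose $t$ with $x_t\le\frac12<x_{t+1}$. Then $x_t\ge e^{-6}>x_0$, and hence $x_{t-1}\ge\exp(-3e^6)$. So the second sum is at least a positive absolute constant. Letting $\eta\downarrow0$ gives $\Gamma_r>\Lambda_r$.

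For $r=2$ and $0<u<1$, let $\theta(u)>0$ solve $u=\theta/(e^\theta-1)$. For $u<u'\le1$ we get $I(u'|u^2)\ge\theta(u)(u'-u)\ge\int_u^{u'}\theta(s)\,ds$. Therefore $\Gamma_2\ge\int_0^1\theta(u)\,du=\int_0^\infty\frac{\theta\,d\theta}{e^\theta-1}=\pi^2/6$.
\end{proof}

\section{Lower bounds on the size of the seed}\label{sec:lower}
The results of this section hold in both ensembles. We first show that $\Delta(U)$ bounds how atypical the exploration of a set $U$ can be. We then apply this bound to the sets of agents who adopt at least once, at least twice, and so on.

\subsection{Explorations}
Fix $C,\Theta\ge1$. An \emph{exploration} starts with a set $X$ of \emph{found} nodes. It makes finitely many moves, each determined by what it has seen so far. There are two kinds of moves.
\begin{itemize}
\item It \emph{opens} a found node, and sees all links between that node and the nodes opened before.
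\item It \emph{queries} a set $R$ of $r$ opened nodes, not queried before, with a weight $\theta\in[0,\Theta]$. Every node not yet found that observes all of $R$ becomes found. The exploration receives a \emph{reward} $\theta$ for each such node and pays a \emph{charge} $np^r(e^\theta-1)$ for the query.
\end{itemize}
It begins by opening all of $X$, and it stops rather than open more than $CN$ nodes. Its \emph{gain} is the total reward minus the total charge.

\begin{lemma}\label{lemma:explore}
Fix $C,\Theta\ge1$ and $\eps>0$. For each $X$ with $|X|\le CN/L$, let a deterministic family of explorations starting from $X$ be given, of size $e^{o(N)}$ uniformly in $X$. Then w.h.p.\ each of these explorations has gain at most $\Delta(P)+\eps N$, where $P$ is the set of nodes that it opens.
\end{lemma}
\begin{proof}
Call a pair formed by an opened node $a$ and an unopened node $v$ \emph{fresh}, unless $v$ was found by querying a set containing $a$. Take $q$ distinct fresh pairs, and prescribe in each which node is to observe the other. We claim that, given the history, all these observations occur with probability at most $\bar p^{\,q}$, where $\bar p=(1+o(1))p$.

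In the binomial ensemble, condition also on all pairs that are not fresh. The history is then a decreasing event. Under a product measure, increasing and decreasing events are negatively correlated \cite{Har}, and the claim follows.

In the configuration model we use a switching argument. Let $\mc H$ be the history together with $q-1$ of the prescribed observations. Fix two stubs whose matching would produce the last one, and let $d$ be the degree for their kind of link. Take a configuration in $\mc H$ in which they are matched. Write this link as $(v,a)$ or $(a,v)$ according to its direction, and as $(v,a)$ if it is mutual.

Choose a link $(x,y)$ of the same kind, through a stub of a node $x$ that is unopened and observes no opened node. Then $y$ is unopened too. There are at least $(n-(k+1)CN)d=(1-o(1))nd$ choices. Exchange the second ends of the two links. No link between opened nodes is affected. Only $x$ can gain an observation of an opened node, and it then observes just one. Since $r\ge2$ and the pair $\{v,a\}$ is fresh, the new configuration lies in $\mc H$. It determines both the original configuration and the choice. Thus, given $\mc H$, the two stubs are matched with probability at most $(1+o(1))/(nd)$. Summing over the $d^2$ pairs of stubs and the two kinds of links, and using induction on $q$, proves the claim.

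If a query of weight $\theta$ finds $h$ nodes, expanding $e^{\theta h}=(1+(e^\theta-1))^h$ and applying the claim gives
$$\mathbb E[e^{\theta h}\mid\text{history}]\le\exp\big(n\bar p^{\,r}(e^\theta-1)\big)\,.$$
Put $\ell'=\ell-\log\ell$. If an opening reveals $h$ linked fresh pairs, then in the same way
$$\mathbb E[e^{\ell'h}\mid\text{history}]\le\exp(2CN\bar pe^{\ell'})=e^{o(1)}\,.$$
There are at most $CN$ openings and at most $(CN)^r/r!=C^rN/(np^r)$ queries. Let $s$ be the total number of linked fresh pairs revealed by openings. Multiplying the conditional bounds gives $\mathbb E\exp(\text{gain}+\ell's)\le e^{o(N)}$.

For $x\le CN/L$ we have $\log\binom nx\le xL+o(N)$. By Markov's inequality and a union bound, w.h.p.\ all the explorations satisfy
$$\text{gain}+\ell's\le L|X|+\eps N/2\,.$$
The total charge is $O(N)$, so $s=O(N/L)$ and $(\ell-\ell')s=o(N)$. Finally, $e(P)=r(|P|-|X|)+s$, that is, $\Delta(P)=L|X|-\ell s$.
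\end{proof}

\subsection{Directed networks}
The next result shows that the costs of successive steps do add up, although the same links are used at every step.

\begin{proposition}\label{prop:budget}
Let $\alpha=0$, and fix $C,\Theta\ge2$ and $\eps>0$. W.h.p.\ the following holds for every trajectory of \eqref{LTM}, with $u_t=|A_t|/N$. If $u_0\le C/L$, $T\le CL$, and $\sum_{t=0}^Tu_t\le C$, then for all $\theta_0,\dots,\theta_T\in[0,\Theta]$,
\begin{equation}\label{budget}
\sum_{t=0}^T\big[\theta_tu_{t+1}-(e^{\theta_t}-1)u_t^r\big]\le Lu_0+\eps\,.
\end{equation}
\end{proposition}
\begin{proof}
We may take $\Theta$ to be an integer. Rounding the weights up to multiples of $1/n$ lowers the left-hand side by at most $o(1)$, so only $e^{o(N)}$ weight sequences need be considered. Put
$$H_v=\{t\le T:v\in A_t\}\,,\qquad U_j=\{v:|H_v|\ge j\}\,,\qquad j\ge1\,.$$
Then $\sum_j|U_j|=\sum_{t\le T}|A_t|\le CN$, and so $|U_j|\le CN/j$.

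\emph{Step 1: the sum of the $\Delta(U_j)$.} A link $(v,w)$ lies inside exactly $\min\{|H_v|,|H_w|\}$ of the sets $U_j$. This is at least the number of times $t<T$ with $w\in A_t$ and $v\in A_{t+1}$. Distinct links with tails outside $Y$ join distinct pairs. Hence $\sum_je(U_j)\ge r\sum_{t=1}^T|A_t\setminus Y|$, and
\begin{equation}\label{levels}
\sum_j\Delta(U_j)\le L|A_0|+LT|Y|=L|A_0|+o(N)\,.
\end{equation}
Together with \eqref{sparse}, this gives $\sum_j|U_j|\min\{\log^+(N/|U_j|),\ell\}=O(N)$, the sum being over the nonempty sets. Consequently
\begin{equation}\label{tail}
\sum_{j\ge J}|U_j|=O(N/\log J)\qquad\text{uniformly for }C^2\le J\le\sqrt L\,.
\end{equation}

\emph{Step 2: exceptional nodes.} Let $X$ consist of the nodes of $U_1$ that lie in $A_0\cup Y$ or observe more than $r$ nodes of $U_1$. We have
$$e(U_1)\ge r\big(|U_1|-|A_0\cup Y|\big)+|X\setminus(A_0\cup Y)|\,,$$
so Lemma \ref{lemma:sparse} gives $|X|=O(N/L)$. By \eqref{tail},
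\begin{equation}\label{labels}
\sum_{v\in X}|H_v|\le\sqrt L\,|X|+\sum_{j\ge\sqrt L}|U_j|=O(N/\log L)\,.
\end{equation}
Put $X_j=X\cap U_j$. The family $(H_v)_{v\in X_j}$ is a subset of size $O(N/\log L)$ of $X_j\times\{0,\dots,T\}$, a set of size $O(N)$. Given $X_j$, it therefore has $e^{o(N)}$ possible values.

For a set $R$ of nodes, write $H_R=\bigcap_{w\in R}H_w$. Each $v\in U_1\setminus X$ observes exactly $r$ nodes of $U_1$. If $R_v$ is the set of these nodes, then
\begin{equation}\label{inherit}H_v=(H_{R_v}+1)\cap[0,T]\,.\end{equation}

\emph{Step 3: exploring $U_j$.} The $j$-th exploration starts from $X_j$. It is given $j$, $T$, the weights, and the labels $H_v$ for $v\in X_j$. While there is an unqueried $r$-set $R$ of opened nodes with $|H_R|\ge j$, it queries the first such set with weight $\theta_t$, where $t$ is the $j$-th smallest element of $H_R$. Each node found receives the label $(H_R+1)\cap[0,T]$, and is opened if this label has at least $j$ elements. By Step 2, these explorations belong to families to which Lemma \ref{lemma:explore} applies, with a larger constant in place of $C$.

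The opened nodes are exactly those of $U_j$, and their labels are correct. Indeed, suppose that the labels so far are correct. A node opened after a query $R$ adopts at every time in its label, so it lies in $U_j$. It was not found initially, so it is not in $X$. Thus $R=R_v$, and the label is correct by \eqref{inherit}. Conversely, let $v\in U_j\setminus X$. The members of $R_v$ lie in $U_j$ and first adopt earlier than $v$. By induction on the time of first adoption, they are opened and $R_v$ is queried. No other query can find $v$, so this one finds it, and $v$ is opened.

\emph{Step 4: adding the gains.} Fix a large $J$ and add the gains for $j\le J$. Each pair $(R,t)$ with $R\subseteq A_t$ is charged at most once. By \eqref{scales}, the total charge is at most $N\sum_t(e^{\theta_t}-1)u_t^r$.

Let $t\le T$ and $v\in A_{t+1}\setminus(X\cup Y)$, and suppose that this is the $j$-th adoption of $v$. If $v\in U_1$, then $t$ is the $j$-th element of $H_{R_v}$. If $v\notin U_1$, then $j=1$ and $t=T$, and every $r$-set $R$ observed by $v$ with $H_R\ne\emptyset$ has $H_R=\{T\}$. In both cases the $j$-th exploration finds $v$ with reward $\theta_t$.

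By \eqref{labels}, the nodes of $X\cup Y$ account for $o(N)$ adoptions. The adoptions with $j>J$ number at most $\sum_{j\ge J}|U_j|=O(N/\log J)$. Lemma \ref{lemma:explore}, with $\eps/(2J)$ in place of $\eps$, now bounds $N$ times the left-hand side of \eqref{budget} by
$$\sum_{j\le J}\Delta(U_j)+\eps N/2+O(N/\log J)+o(N)\,.$$
For large $J$, \eqref{sparse} gives $\Delta(U_j)\ge0$ for all $j>J$. The claim follows from \eqref{levels}.
\end{proof}

\begin{proposition}\label{prop:lower-dir}
Let $\alpha=0$ and fix $0<\beta<\Gamma_r$. W.h.p.\ every seed $S$ with $|S|\le\beta N/L$ satisfies $|F^t(S)|<N$ for all $t\ge0$.
\end{proposition}
\begin{proof}
Choose $\eta,\eps>0$ with $\Gamma_r(\eta)>\beta+\eps$. Choose $\theta\in(0,1)$ with $c:=\theta-(e^\theta-1)(1-\eta)^{r-1}>0$. Then choose $C,\Theta\ge2$ with $c(C-1)>\beta+\eps+1$ and $(\Theta-1)\eta>\beta+\eps$.

Suppose that a trajectory with $u_0\le\beta/L$ first reaches $[1-\eta,\infty)$ at time $T_1$. Restart it at the last earlier time with $u_t\le\beta/L$. We may thus assume that $u_t>\beta/L$ for $0<t\le T_1$. Let $T<T_1$ be maximal with $\sum_{t\le T}u_t\le C$. Then $T\le CL/\beta$, and Proposition \ref{prop:budget} applies with a larger constant.

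If $T<T_1-1$, then $\sum_{t\le T}u_t\ge C-1$. With all weights equal to $\theta$, \eqref{budget} gives $c(C-1)-\theta u_0\le\beta+\eps$, a contradiction.

Hence $T=T_1-1$. Take $\theta_t=\min\{\Theta,\log^+(u_{t+1}/u_t^r)\}$, so that all terms in \eqref{budget} are nonnegative. A term with $\theta_t=\Theta$ is at least $(\Theta-1)u_{t+1}$, which forces $u_{t+1}\le\eta$. Every other term equals $I(u_{t+1}|u_t^r)$. Discard the steps up to and including the last one with $\theta_t=\Theta$, if there is one. What remains is a path from $(0,\eta]$ to $[1-\eta,\infty)$ with action at most $\beta+\eps<\Gamma_r(\eta)$, again a contradiction.
\end{proof}

\subsection{Networks with mutual links}
With mutual links, an agent can be reactivated indefinitely by the agents whom she has activated. We therefore count only her first adoption at an even time and her first adoption at an odd time.

\begin{proposition}\label{prop:lower-mut}
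Let $\alpha\in[0,1]$, fix $0<\beta<\Lambda_r$, and put $N_c=u_cN$. W.h.p.\ every seed $S$ with $|S|\le\beta N/L$ satisfies $|F^t(S)|<N_c$ for all $t\ge0$.
\end{proposition}
\begin{proof}
Suppose that $S$ is a counterexample. In this proof, put $A_{-2}=A_{-1}=\emptyset$, $A_0=S\cup Y$, and
$$A_{t+1}=F(A_t)\cup A_{t-1}\cup Y\,,\qquad B_t=A_t\setminus A_{t-2}\,,\qquad D_t=A_t\cap A_{t-1}\,.$$
Then $F^t(S)\subseteq A_t$. Give each node two \emph{copies}, of class $0$ and class $1$. The copy of $v$ of class $t\bmod2$ is in \emph{generation} $t$ if $v\in B_t$. Thus $D_t$ is the set of nodes with both copies in generations at most $t$, and
\begin{equation}\label{D}F(D_t)\subseteq D_{t+1}\subseteq D_t\cup B_{t+1}\,.\end{equation}
Let $T\ge1$ be the first time with $|A_T|\ge N_c$. List the copies by generation, and within a generation by node index, until one class has $\lceil N_c\rceil$ of them. Let $Q$ be the set of listed copies. For $j=1,2$, let $U_j$ be the set of nodes with at least $j$ copies in $Q$.

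\emph{Step 1: the sum $\Delta(U_1)+\Delta(U_2)$.} For each copy in $Q$ of generation $t+1\ge1$ whose node is outside $Y$, choose $r$ nodes of $A_t$ that this node observes. Call their copies of class $t\bmod2$ its \emph{parents}. A child comes later than its parents and has the opposite class. So a linked pair carries at most two parent--child relations, and it carries two only if both its nodes are in $U_2$. Hence $e(U_1)+e(U_2)\ge r(|Q|-|S|-2|Y|)$. Since $|U_1|+|U_2|=|Q|$,
\begin{equation}\label{two}\Delta(U_1)+\Delta(U_2)\le L|S|+o(N)\,.\end{equation}

\emph{Step 2: regular nodes.} Call $v\in U_2$, with second copy in generation $t+1$, \emph{regular} if it observes $r$ distinct nodes of $D_t$. We show that only $O(N/L)$ nodes of $U_2$ are not regular.

Let each $v\in U_1\setminus B_0$ \emph{own} the $r$ pairs that join its first copy to its parents. No pair has two owners. By Lemma \ref{lemma:sparse}, only $O(N/L)$ linked pairs in $U_1$ have none. Let $v\in U_2\setminus B_0$ lie in no such pair, and let its second copy be in generation $t+1$. Before time $t+1$, the node $v$ belongs to $A_s$ only for $s\equiv t\pmod2$.

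Let $w\in A_t$ be observed by $v$, and note that $w\in U_1$. If $v$ owns $\{v,w\}$ and its first copy is in generation $s$, then $w\in A_{s-1}\subseteq A_{t-1}$. If $w$ owns the pair and its first copy is in generation $s\le t$, then $v\in A_{s-1}$. Hence $s\equiv t-1\pmod2$, and again $w\in A_{t-1}$. In both cases $w\in D_t$, so $v$ is regular.

\emph{Step 3: reordering the list.} The number of generations may be too large for us to specify the adoption times of exceptional nodes. We therefore reorder $Q$. Let $t_0<T$ be the last generation with $|B_{t_0}|\le(\beta+1)N/L$. It exists because generation $0$ qualifies, and $T-t_0=O(L)$. Let $X\subseteq U_1$ consist of $B_0$, $B_{t_0}$, and the nodes of $U_2$ that are not regular. Then $|X|=O(N/L)$. The new list has three parts.
\begin{enumerate}
\item[(a)] List the nodes of $X\cap D_{t_0-1}$. Then repeatedly list the smallest unlisted node outside $X$ that observes $r$ listed nodes. Each node contributes its class-$0$ copy followed by its class-$1$ copy.
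\item[(b)] List the remaining copies of nodes of $X$ from generations below $t_0$. Then repeatedly list the smallest unlisted copy, of a node outside $X$, that observes $r$ listed copies of the opposite class.
\item[(c)] List the copies in $Q$ from generations $t_0,\dots,T$ in their original order.
\end{enumerate}
Part (a) lists exactly $D_{t_0-1}$. It stays within this set by \eqref{D} and $B_{t_0}\subseteq X$, and it exhausts the set by regularity and induction on the generation. In the same way, parts (a) and (b) together list exactly the generations below $t_0$.

\emph{Step 4: two explorations.} Fix a small $\eta>0$. In each class, give the $i$-th copy of the new list the weight
$$\theta(i)=(r-1)\log^+\frac1{\eta\lceil i/(\eta N_c)\rceil}\,.$$
These weights are bounded and non-increasing, and they take $O(1)$ values. An $r$-set of nodes \emph{fires} in a class when the last of its copies of that class is listed. The firing has the weight of that copy. For $j=1,2$, exploration $j$ starts from $X\cap U_j$. It opens every other node of $U_j$ when the $j$-th copy of that node is listed. It queries each $r$-set at its $j$-th firing, with the weight of the firing.

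We must check that both explorations can be carried out from little information. For each copy of a starting node, we tell them whether it is outside $Q$, in part (a), in part (b), or in part (c), and in the last case its generation minus $t_0$. We also give the parity of $t_0$, the point where the list ends, and the points of part (c) where the weight of a class changes, together with the weights. A point is specified by a generation minus $t_0$ and a node index. There are $O(L)^{2|X|}n^{O(1)}=e^{o(N)}$ possibilities. Nodes outside $X$ are handled as follows.
\begin{itemize}
\item In part (a), both explorations find precisely the nodes that become eligible, and both know the weights.
\item In part (b), no set fires for the second time, and no node is listed for the second time. Exploration $1$ finds each eligible node through a firing in the class opposite to that of its copy.
\item In part (c), generation $t_0$ is given. For $t\ge t_0$, the first copies in generation $t+1$ belong to the nodes found by exploration $1$ during generation $t$. It also recognizes the second copies, because their nodes and all of $A_t$ are already opened. By \eqref{D} and regularity, up to the end of the list these second copies belong exactly to the nodes found by exploration $2$ during generation $t$.
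\end{itemize}
Thus Lemma \ref{lemma:explore} applies, with opened sets $U_1$ and $U_2$. By \eqref{two}, for any fixed $\eps>0$ the two gains add up to at most $(\beta+\eps)N$.

\emph{Step 5: evaluating the gains.} The $i$-th copy of a class fires $\binom{i-1}{r-1}$ sets, and $\binom{i-1}{r-1}np^r\le(i/N_c)^{r-1}$. Their charge is therefore at most $\max\{1-(i/N_c)^{r-1},0\}$. The total charge is at most $2N_c(1-1/r)$.

Step 4 associates a separate reward with each listed copy of a node outside $X$. That reward comes from an earlier firing in the opposite class. If $i$ copies of the opposite class precede the copy, the reward is at least
$$\theta(i)\ge(r-1)\log^+\frac1{\eta+i/N_c}\,.$$
Crediting the right-hand side to the copies of nodes of $X$ as well changes the total by $o(N)$. The resulting sum is $(r-1)N_c$ times the integral in Lemma \ref{lemma:line}, along the path $(\eta+i_0/N_c,\eta+i_1/N_c)$ traced by the numbers $i_0,i_1$ of listed copies in the two classes. Hence
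$$\beta+\eps\ge2u_c(r-1)\big(1-\eta\log(e/\eta)\big)-2u_c(1-1/r)-o(1)\,.$$
By \eqref{Lambda}, this contradicts $\beta<\Lambda_r$ when $\eta$ and $\eps$ are small.
\end{proof}

\section{Construction of asymptotically optimal seeds}\label{sec:upper}
Up to Theorem \ref{theo:main}, we work in the binomial ensemble. In view of Lemma \ref{lemma:embed}, we delete an arbitrary set $Z$ of at most $N$ nodes, which may depend on the network. The map $F$ refers to the remaining network. A seed $S$ \emph{triggers a global cascade} if $|F^t(S)|\ge n-o(n)$ for all sufficiently large $t$.

\subsection{Adding one initial adopter}
\begin{lemma}\label{lemma:expand}
W.h.p., for every $Z$, every set of at least $NL^2$ remaining nodes triggers a global cascade, and $|F^t(\mc V\setminus Z)|\ge n/2$ for all $t$.
\end{lemma}
\begin{proof}
Let $NL^2\le a\le1/p$. The number of outside nodes that observe at least $r$ members of a given $a$-set is binomial, with mean $\Omega(n(ap)^r)=\Omega(aL^2)$. There are $e^{O(aL)}$ such sets. By Chernoff's bound, w.h.p.\ all of them that avoid $Z$ satisfy $|F(A)|\ge2L|A|$. Iterating, the number of adopters reaches $L/p$.

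Since $L/p=o(n)$, there are $e^{o(n)}$ sets of size $\lceil L/p\rceil$. An outside node observes $r$ members of such a set with probability $1-o(1)$. By Hoeffding's inequality, w.h.p.\ $|F(A)|\ge n-o(n)$ for every set $A$ of at least $L/p$ remaining nodes. Both claims follow.
\end{proof}

The next lemma says that one initial adopter can produce any additional growth whose cost is slightly below $L$.

\begin{lemma}\label{lemma:extend}
Fix $C\ge1$ and $0<\eps<1/4$. W.h.p.\ the following holds for all $1\le T\le3\sqrt L$, all sets $W$ with $|W|\le NL^C$, and all $A_0,\dots,A_{T-1}\subseteq W$ of size at least $NL^{-C}$. Put $\mu_t=r(|A_t|/N)^{r-1}$. Let $z_1,\dots,z_T\in[0,L^C]$ satisfy $z_1\le1$ and
\begin{equation}\label{cost}\sum_{t=1}^{T-1}I\big(z_{t+1}\,\big|\,(1-\eps)\mu_tz_t\big)\le(1-\eps)L\,.\end{equation}
Then one can find, in polynomial time, disjoint sets $B_0=\{v\},B_1,\dots,B_T$ outside $W$ such that:
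\begin{enumerate}
\item[(i)] $|B_t|=r(\lfloor z_t/r\rfloor+1)$ for $t\ge1$, so that $|B_t|\ge z_t$ and $|B_1|=r$;
\item[(ii)] for $0\le t<T$, every node of $B_{t+1}$ observes a node of $B_t$ and $r-1$ nodes of $A_t$;
\item[(iii)] if $\alpha>0$, the observations in (ii) for $t=0$ are through mutual links.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\zeta_t=\lfloor z_t/r\rfloor+1$. We have $\partial_aI(a|b)=\log^+(a/b)$, and $I$ is homogeneous and non-increasing in $b$. So \eqref{cost} implies
\begin{equation}\label{cost2}\sum_{t=1}^{T-1}I\big(\zeta_{t+1}\,\big|\,(1-\eps)\mu_t\zeta_t\big)\le(1-\eps)\ell+O(T\log L)\,.\end{equation}
There are $\exp(NL^{O(1)})$ choices of $W$, $(A_t)$, and $(\zeta_t)$. It therefore suffices to show that, for a fixed choice, the procedure below fails with probability at most $\exp(-Ne^{\Omega(L)})$.

First expose the links with an end in $W$. The number of nodes outside $W$ that observe $r-1$ members of $A_t$ is binomial with mean $(1+o(1))\mu_t/p\ge Ne^{\ell}L^{-O(1)}$. By Chernoff's bound, up to the permitted failure probability, for each $t\ge1$ we can select a pool $P_t$ of $\lceil(1-\eps/2)\mu_t/p\rceil$ such nodes. Likewise we select a pool $P_0$ of $\Theta(\mu_0/p)$ such nodes for $A_0$, using only mutual links if $\alpha>0$. The pools may overlap. Their union has $o(n)$ nodes.

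Next make $\lfloor p^{-1}L^{-C_1}\rfloor$ trials, where $C_1$ is a large constant. A trial takes an unused node of $P_0$ as its \emph{root}, which forms layer $1$. For $t=1,\dots,T-1$, it exposes the links between layer $t$ and the unused nodes of $P_t$. If at least $\zeta_{t+1}$ of these nodes observe a node of layer $t$, the first $\zeta_{t+1}$ of them form layer $t+1$. Otherwise the trial fails. A node is used from the moment it enters a layer, so no pair is exposed twice. For large $C_1$, only a vanishing fraction of each pool is ever used.

Given the past, the number of observers at step $t$ is binomial with mean at least $b=(1-\eps)\mu_t\zeta_t$. Lower its mean to $\min\{b,\zeta_{t+1}\}$. Since $\zeta_{t+1}\le L^{O(1)}$, the probability of the value $\zeta_{t+1}$ is then asymptotic to the corresponding Poisson probability. By Stirling's formula, the step succeeds with probability at least $\exp(-I(\zeta_{t+1}|b)-O(\log L))$. By \eqref{cost2}, each trial thus succeeds with conditional probability at least $e^{-(1-\eps)\ell-o(L)}$. Up to the permitted failure probability, at least $g=\lceil Ne^{\eps\ell/2}\rceil$ trials succeed.

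Finally, expose the links between $g$ successful roots and the nodes outside $W$ and the pools. Independently, each such node is observed by $r$ of these roots, through mutual links if $\alpha>0$, with probability $\Omega((gp)^r)=\Omega(e^{-(1-\eps/2)L})$. By \eqref{scales}, such a node $v$ exists except with probability $\exp(-\Omega(Ne^{\eps L/2}))$. Let $B_t$ be the union of the $t$-th layers of the corresponding $r$ trials.
\end{proof}

\subsection{Directed networks}
We build the adopters of all time steps together, adding one initial adopter at a time. The construction keeps every ratio $u_{t+1}/u_t^r$ of the target path constant. This makes the costs of the increments add up to the action of the final path.

\begin{proposition}\label{prop:upper-dir}
Let $\alpha=0$ and fix $\beta>\Gamma_r$. W.h.p., for every $Z$, one can find in polynomial time a seed of size at most $\beta N/L$ that triggers a global cascade.
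\end{proposition}
\begin{proof}
Fix $\beta'\in(\Gamma_r,\beta)$ and a small $\eta$. Take a path in \eqref{Gamma} with action at most $\Gamma_r+\eta$. By monotonicity of $I$, we may assume that it runs from $\eta$ to $1-\eta$. Extend it backwards by successive halving until it falls below $L^{-2}$, at cost $O(\eta\log(1/\eta))$. Extend it forwards to $1+\eta$, at cost $O(\eta)$. Then multiply it successively by $1+\eta/2$ until it exceeds $L^2$.

If $\eps$ is small in terms of $\eta$, these last steps cost nothing even when $u^r$ is replaced by $(1-2\eps)u^r$. Choosing first $\eta$ and then $\eps$ small, we obtain $\beta'/(1-\eps)<\beta$ and a path $\bar u_1,\dots,\bar u_T\in(0,2L^2]$ with $T=O(\log L)$ such that
$$\bar u_1\le L^{-2}\,,\qquad\bar u_T\ge L^2\,,\qquad\sum_{t=1}^{T-1}I\big(\bar u_{t+1}\,\big|\,(1-2\eps)\bar u_t^r\big)\le\beta'\,.$$
Put $w_t=\bar u_{t+1}/\bar u_t^r$ and $\kappa_t=I(1\,|\,(1-2\eps)/w_t)$, so that $\sum_t\kappa_t\bar u_{t+1}\le\beta'$. For $\tau\in[0,1]$, let
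$$u_t(\tau)=\bar u_t\,\tau^{r^{t-1}}\,,\qquad
\Psi(\tau)=N\Big[\frac{\sum_{t<T}\kappa_tu_{t+1}(\tau)}{(1-\eps)L}+u_1(\tau)+L^{-5}\sum_{t\le T}u_t(\tau)\Big]\,.$$
Then $u_{t+1}(\tau)=w_tu_t(\tau)^r$ and $\Psi(1)\le(\beta'/(1-\eps)+o(1))N/L$. Cut $[0,1]$ into $\lceil\Psi(1)\rceil$ intervals, on each of which $\Psi$ increases by at most one.

As $\tau$ runs through the endpoints, we maintain a seed $S$ and sets $A_t\subseteq F^t(S)$ for $0\le t\le T$. They satisfy $|A_t|\ge NL^{-C}$, and also $|A_t|\ge Nu_t(\tau)$ for $t\ge1$. For $\tau=0$, let $A_t$ consist of $\lceil NL^{-C}\rceil$ nodes of $F^t(\mc V\setminus Z)$, which is possible by Lemma \ref{lemma:expand}. Tracing observations backwards, each such node can be made to adopt at time $t$ by at most $r^T=L^{O(1)}$ initial adopters. For a large constant $C\ge5$, this takes $o(N/L)$ initial adopters in all.

On an interval $[\tau,\tau']$, put $z_t=N(u_t(\tau')-u_t(\tau))$. The choice of $\Psi$ gives $z_1\le1$, $z_t\le L^5$, and $\sum_t\kappa_tz_{t+1}\le(1-\eps)L$. Moreover, $Nu_t(\tau')\le|A_t|+L^5=(1+o(1))|A_t|$. By convexity,
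$$z_{t+1}\le w_t\,r\,u_t(\tau')^{r-1}z_t\le(1+o(1))\,w_t\mu_tz_t\,.$$
It follows that $I(z_{t+1}\,|\,(1-\eps)\mu_tz_t)\le\kappa_tz_{t+1}$, so \eqref{cost} holds. Apply Lemma \ref{lemma:extend} with $W=Z\cup\bigcup_tA_t$, whose size stays below $NL^5$ throughout. Add $v$ to $S$ and each $B_t$ to $A_t$. By (i) and (ii), the required properties hold at $\tau'$.

At $\tau=1$ we have $|S|\le\beta N/L$ and $|F^T(S)|\ge NL^2$. Lemma \ref{lemma:expand} completes the proof.
\end{proof}

\subsection{Networks with mutual links}
Call a seed \emph{persistent} if $S\subseteq F^2(S)$. For such a seed, $F^{2t}(S)$ and $F^{2t+1}(S)$ increase to limits $E(S)$ and $O(S)$, which $F$ maps onto each other. The construction below needs mutual links only to make the seed persistent. This is why the constant does not depend on $\alpha>0$.

\begin{proposition}\label{prop:upper-mut}
Let $\alpha>0$ and fix $\beta>\Lambda_r$. W.h.p., for every $Z$, one can find in polynomial time a seed of size at most $\beta N/L$ that triggers a global cascade.
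\end{proposition}
\begin{proof}
We apply Lemma \ref{lemma:extend} with $C=5$ and a small $\eps$. The set $W$ always consists of $Z$ and all nodes selected so far.

\emph{A persistent start.} Take any set $A_0$ of $b=\lceil N/L^3\rceil$ nodes outside $Z$, and apply the lemma $rb$ times with $T=1$. This gives $rb$ disjoint stars. Each has a center joined by mutual links to $r$ leaves, and each leaf has mutual links to $r-1$ chosen nodes of $A_0$.

While some remaining node of $A_0$ is chosen by fewer than $r$ leaves of remaining stars, discard it together with the at most $r-1$ stars that use it. At least $b$ stars remain. Let $S_0$ consist of their centers and the remaining nodes of $A_0$. All remaining leaves lie in $F(S_0)$, and every node of $S_0$ observes $r$ of them. So $S_0$ is persistent, $b\le|S_0|\le(r+1)b$, and $|F(S_0)|\ge b$.

We maintain a persistent seed $S\supseteq S_0$ and sets $E\subseteq E(S)$ and $O\subseteq O(S)$, both initially of size $b$. From now on we apply the lemma with $A_0=S_0$, with $A_t=O$ for odd $t$, and with $A_t=E$ for even $t\ge2$. Each time we add $v$ to $S$. By (ii) and (iii), $B_1\subseteq F(S)$ and $v\in F(B_1)$, so $S$ remains persistent. By induction on $t$, the set $B_t$ lies in $E(S)$ for even $t$ and in $O(S)$ for odd $t$.

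\emph{Growth to size $2N$.} Suppose that $|E|=|O|=uN$ with $u<2$. Put
$$\chi(u)=I\big(1\,\big|\,(1-\eps)ru^{r-1}\big)+\eps\,,\qquad h=\lfloor\sqrt L\rfloor\,,\qquad z=\frac{(1-2\eps)L}{2h\chi(u)}=O(\sqrt L)\,.$$
Take $T=2h+1$, $z_1=1$, and $z_t=z$ for $t\ge2$. The sum in \eqref{cost} is at most $O(\sqrt L\log L)+2hz\chi(u)\le(1-\eps)L$. Add $B_2,\dots,B_T$ alternately to $E$ and $O$. The two sets grow by the same amount, which is at least $hz$ and at most $O(L)$.

Since $u\ge L^{-3}$, the function $\chi$ changes by $o(1)$ over such an increment. Each new initial adopter therefore raises $\int_0^u\chi$ by at least $(1-2\eps-o(1))L/(2N)$. We reach $u\ge2$ after at most
$$\Big(\frac2{1-2\eps}\int_0^2\chi(u)\,du+o(1)\Big)\frac NL$$
steps. By \eqref{Lambda}, the constant in parentheses tends to $\Lambda_r$ as $\eps\downarrow0$.

\emph{Growth to size $NL^2$.} Now $(1-\eps)\mu_t\ge2$ for $t\ge1$, so the sequence $z_t=2^{t-1}$ has cost zero. Let $T$ be the least even integer with $z_T\ge L^4$. Each application of the lemma adds at least $L^4$ nodes to $E$. After $\lceil N/L^2\rceil=o(N/L)$ applications, $|E(S)|\ge NL^2$. Lemma \ref{lemma:expand} completes the proof.
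\end{proof}

The lower bounds and the constructions together give the main result.

\begin{theorem}\label{theo:main}
Fix $r\ge2$, $\alpha\in[0,1]$, and $0<\eps<1$, and let $k\to\infty$ with $k\le n^{1/5}$. Let $\gamma_{r,\alpha}=\Gamma_r$ if $\alpha=0$, and $\gamma_{r,\alpha}=\Lambda_r<\Gamma_r$ if $\alpha>0$. Put
$$m=\gamma_{r,\alpha}\,\frac{r-1}r\,(r!)^{1/(r-1)}\,\frac{n}{k^{r/(r-1)}\log k}\,.$$
For the LTM with threshold $r$ on a network drawn from $\mc C_{n,k,\alpha}$ or $\mc B_{n,k,\alpha}$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] From every seed of size at most $(1-\eps)m$, the number of adopters stays below $N=o(n)$ at all times.
\item[(ii)] A randomized polynomial-time algorithm finds a seed of size at most $(1+\eps)m$ from which all but $o(n)$ agents are adopters at every sufficiently large time.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $m\sim\gamma_{r,\alpha}N/L$, and $\Lambda_r<\Gamma_r$ by Lemma \ref{lemma:constants}. Part (i) follows from Propositions \ref{prop:lower-dir} and \ref{prop:lower-mut}. In the binomial ensemble, part (ii) follows from Propositions \ref{prop:upper-dir} and \ref{prop:upper-mut} with $Z=\emptyset$. In the configuration model, apply these propositions to the subnetwork given by Lemma \ref{lemma:embed} with a small parameter $\eps'$. Replacing $k$ by $(1-5\eps')k$ increases $N$ and multiplies $N/L$ by $1+O(\eps')$. By monotonicity in the links, the seed also triggers a global cascade in the whole network.
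\end{proof}

\section{Conclusion}\label{sec:conclusion}
For a fixed common threshold $r\ge2$ and diverging degree $k\le n^{1/5}$, we have determined to first order the smallest seed of the reversible LTM on regular configuration models and binomial networks, and shown how to find a nearly optimal one efficiently. On directed networks, the recursion of \cite{CRF} governs optimal seeds as well as random ones, with its least action taking the place of its unstable fixed point. Any fixed positive fraction of mutual links lowers the optimum to the undirected value. The exact optimum at a fixed degree, the case of heterogeneous agents, and the crossover when $\alpha$ tends to zero with $k$ are not treated here.

\end{document}
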